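# Projection Pursuit without Exhaustive Search, via Differenced Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

To find the best low-dimensional view of a $d$-dimensional distribution at resolution $R$, exhaustive search inspects $R^{\Theta(d)}$ views. We replace the search by repeated differencing within histogram bins. The density may be any sub-Gaussian one with $\int f^2\le B^d$. The index may be the expectation of any function of two projected observations whose size and Lipschitz constant are at most $R$. Fix the dimension of the view and $\eta>0$, and let $R$ be polynomial in $d$. Then the global maximum can be found to within $1/R$ in time $(B\log d)^{O(d)}$ from $\exp(d^\eta)$ observations. If $B=d^{o(1)}$, it can also be found in time $d^{\eta d}$ from polynomially many observations. Under the randomized exponential time hypothesis, the first time bound is optimal up to the constant in its exponent, for $R=d^5$ and regularly growing $B$ between $\log d$ and $d$.

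**Key Words:** Projection Pursuit; Multivariate Histograms; Characteristic Functions; Computational Complexity.

## 1. Introduction

An analyst who has recorded $d$ measurements on each subject can look at only two or three combinations of them at once. Let $X$ be the vector of measurements, $f$ its density and $\varphi(\xi)=Ee^{i\xi^TX}$ its characteristic function. A view is the law of $U^TX$, where $U$ is a **frame**, a $d\times k$ matrix with orthonormal columns. Throughout, $k$ is fixed.

Kruskal (1969) and Friedman and Tukey (1974) proposed to score each view by an index and to look for the highest score; Huber (1985) surveys the choices. The difficulty is that a thin feature is visible from very few directions. A gap of width $1/R$ may disappear when the frame turns through an angle much larger than $1/R$. Hill climbing then gets no hint of it, and a search fine enough not to miss it visits $R^{\Theta(d)}$ frames.

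Terrell (1985) proposed that a multivariate histogram could do the work of the search. He estimated $I_f=\int\nabla f\,\nabla f^T$ from bin counts and took its leading eigenvectors. He also observed that $I_f$ measures *conditional* information, in slices, whereas a projection index measures *marginal* information. Hui and Lindsay (2010) and Hofmeyr (2026) study closely related matrices. Eigenvectors alone cannot solve the general problem, however. If $f$ has the symmetries of a cube, then $I_f$ is a multiple of the identity, however striking the coordinate views may be.

Guarantees have mostly been sought under a model in which a low-dimensional signal is padded with independent normal noise (Blanchard et al., 2006; Tan and Vershynin, 2018; Goyal and Shetty, 2019). Even there, fine structure is very costly for methods that rely on averages (Diakonikolas, Kane and Stewart, 2017; Bruna et al., 2021). Special signals allow other methods. Nearly noiseless discrete ones yield to lattice reduction (Zadik et al., 2022). Periodic ones are closely tied to noisy linear equations (Gupte, Vafa and Vaikuntanathan, 2022), which can be attacked by the pairing method of Blum, Kalai and Wasserman (2003); see also Kirchner and Fouque (2015). We know of no earlier bound of the form $R^{o(d)}$ for general densities and general indices.

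This paper will show that histograms can replace the search, with no model for the signal. We need two definitions.

**Def:** For $B\ge1$, the density $f$ is **$B$-regular** if
$$Ee^{u^TX}\le 2e^{|u|^2/2}\quad\text{for all }u,\qquad\text{and}\qquad\int f^2\le B^d. \tag{1}$$

The first condition fixes the scale and asks for sub-Gaussian tails. Neither condition requires smoothness, independence or a normal component.

**Def:** An **index of resolution $R$** is a function
$$Q(U)=E\,\psi(U^TX,\,U^TX'),$$
where $X'$ is an independent copy of $X$, $|\psi|\le R$, and $\psi$ has Lipschitz constant at most $R$.

Let $g$ be the projected density smoothed by a normal kernel. The Friedman–Tukey index $\int g^2$ and the histogram information $\int|\nabla g|^2$ are both of this form, with $R$ polynomial in the reciprocal bandwidth. So is a squared contrast $(E\,G(U^TX)-c)^2$ with $G$ bounded and Lipschitz. Shannon information is not covered.

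We will conclude that, for any integer $L\ge1$ with $R\ge d\ge4^L$, such an index of a $B$-regular density can be globally maximized to within $1/R$ using
$$R^{O(L2^L)}\ \text{observations}\qquad\text{and}\qquad \big(BL\,R^{1/L}\big)^{O(d)}\ \text{steps}.$$
Here $L$ counts rounds of differencing, so that $L$ rounds divide the exponent of $R$ by a multiple of $L$. For polynomial $R$ and bounded $B$, the cost falls from $d^{\Theta(d)}$ to $(\log d)^{O(d)}$. These are asymptotic bounds with large constants, and we do not offer the procedure for practical use.

Section 2 lists the frequencies at which $|\varphi|$ is large. Its main tool is a statistic that lies between a marginal and a conditional measure of information. Section 3 uses the list to cover the frames by a small number of regions on which the index is nearly a polynomial. Section 4 gives examples, including lower bounds.

## 2. Differenced Histograms

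Let $f$ be $B$-regular and $R\ge d\ge4^L$. Replacing $R$ by a fixed power changes only constants, so we may assume that $R$ is large. Implied constants depend at most on $k$. A step is an arithmetic operation or an evaluation of $\psi$. All tolerances below are at least $R^{-O(d)}$, so a working precision polynomial in $d\log R$ suffices, and we ignore round-off. Put
$$A=R^{1/L},\quad M=2^L,\quad w=\lceil d/(LM)\rceil,\quad \delta=R^{-3},\quad\beta=(\delta/2)^{Mw},$$
$$h=R^{-6},\quad D=4L,\quad r=1/(6A),\quad\rho=r/(4D^2).$$
Then $A\ge4$, $w\le d$, $d/L\le Mw\le2d/L$ and $\beta\ge A^{-8d}$. We write $a\lesssim b$ for $a\le(BLA)^{O(d)}b$. Since $L^2M\le2d$, we have $R^{O(LM)}\lesssim1$.

Three elementary bounds will be used. For a unit vector $u$, (1) gives $Ee^{|u^TX|}\le7$, so
$$E|u^TX|^l\le7\,l!\,. \tag{2}$$
If $\Sigma$ is a sum of $m$ independent copies of $X$ and $G$ is standard normal, then
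$$Ee^{|\Sigma|^2/4m}=Ee^{G^T\Sigma/\sqrt{2m}}\le2^mEe^{|G|^2/4}=2^{m+d/2}. \tag{3}$$
Finally, integrating $\exp\{d(1-|x|^2/b^2)/2\}$ shows that
$$\operatorname{vol}\{x\in\mathbb R^i:|x|\le b\}\le e^{d/2}(2\pi b^2/d)^{i/2}. \tag{4}$$

Choose an origin $o$ uniformly in $[0,1]^d$, independently of the data. For $1\le j\le d$, let $\Gamma_j$ consist of the points of $(\rho/\sqrt d)\big(\mathbb Z^j+(o_1,\dots,o_j)\big)$ of length at most $2R$. Each coordinate has $R^{O(1)}$ possible values. Call $\zeta\in\Gamma_d$ **strong** if $|\varphi(\zeta)|\ge\delta$. Our aim is a short list containing all the strong points.

For a random vector $V$ in $h\mathbb Z^j$, write $\varphi_V$ for its characteristic function and put
$$\kappa(V)=\sum_vP(V=v)^2,\qquad\sigma(\xi)=\prod_i\frac{\sin(h\xi_i/2)}{h\xi_i/2}.$$

**Lemma 1:** For $q\ge2$,
$$\int_{\mathbb R^j}|\varphi_V\sigma|^q\le(2\pi/h)^j(e/q)^{j/2}\kappa(V).$$

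**Proof:** Spread each atom of $V$ uniformly over a cube of edge $h$ centered on it. The resulting histogram density $g$ has characteristic function $\varphi_V\sigma$, and $\int g^2=h^{-j}\kappa(V)$. With $p=q/(q-1)$, the sharp Hausdorff–Young inequality of Beckner (1975) states that
$$(2\pi)^{-j}\int|\varphi_V\sigma|^q\le(p^{q-1}/q)^{j/2}\|g\|_p^q.$$
Now $p^{q-1}\le e$, and Jensen's inequality gives $\|g\|_p^q=(\int g\cdot g^{p-1})^{1/(p-1)}\le\int g^2$. Q.E.D.

A sample of polynomial size is too small to put two points in one fine multivariate bin, so we manufacture more points by addition. Take $w$ groups of $n_0=\lceil R^{7LM}\rceil$ observations. Move each observation, independently, to a random vertex of its bin:
$$\tilde X=h(\lfloor X/h\rfloor+\epsilon),\qquad\epsilon\text{ uniform on }\{0,1\}^d.$$
Let $Y$ be the sum of $w$ of these points, one drawn uniformly from each group. We can generate as many copies of $Y$ as we like. The symbols $P^*$, $E^*$, $\varphi_Y$ and $\kappa(Y)$ refer to its law given the rounded data. Put $b=2A^2\sqrt{wd}$.

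**Lemma 2:** With probability at least $0.97$, all of the following hold.

(a) $|\varphi_Y(\zeta)|^M\ge\beta$ at every strong point $\zeta$.

(b) $P^*(|Y|\le wR^2)=1$ and $P^*(|Y|>b)\le\beta/16$.

(c) $\kappa(Y)\lesssim(h/\sqrt w)^d$.

**Proof:** Let $\tilde\varphi$ be the characteristic function of $\tilde X$, and $\varphi_a$ its empirical version in group $a$. Then $\varphi_Y=\prod_a\varphi_a$. Since $|\tilde X-X|\le h\sqrt d$, we have $|\tilde\varphi-\varphi|\le\delta/4$ on $\Gamma_d$. By Hoeffding's inequality, $|\varphi_a-\tilde\varphi|\le\delta/4$ on $\Gamma_d$ for every $a$, except with probability $R^{O(d)}e^{-n_0\delta^2/64}$. This gives (a). By (3) with $m=1$, all the rounded observations have length at most $R^2$, except with probability $R^{O(d)}e^{-R^4/16}$. These two exceptional probabilities total less than $0.01$.

Averaged over the data, $Y$ is within $wh\sqrt d\le1$ of a sum of $w$ independent copies of $X$. So (3) gives
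$$E\,P^*(|Y|>b)\le4^de^{-A^4d/4}\le\beta/1600.$$
By Markov's inequality, the second part of (b) fails with probability at most $0.01$.

For (c), let $\Pi=[-\pi/h,\pi/h]^d$. Parseval's identity gives $\kappa(Y)=(h/2\pi)^d\int_\Pi|\varphi_Y|^2$. The groups are independent and $E|\varphi_a|^2\le|\tilde\varphi|^2+1/n_0$, so
$$E\kappa(Y)\le2^w\Big[(h/2\pi)^d\int_\Pi|\tilde\varphi|^{2w}+n_0^{-w}\Big].$$
Put $V=h\lfloor X/h\rfloor$. Since $\cos x\le(\sin x)/x$ on $[0,\pi/2]$, we have
$$|\tilde\varphi(\xi)|=|\varphi_V(\xi)|\prod_i\cos(h\xi_i/2)\le|\varphi_V(\xi)\sigma(\xi)|\qquad\text{on }\Pi.$$
Also $\kappa(V)\le h^d\int f^2$ by Cauchy–Schwarz. Lemma 1 therefore bounds the first term in brackets by $(e/2w)^{d/2}(hB)^d$. The second is at most $R^{-7d}\le(h/\sqrt w)^d$. Markov's inequality gives (c) with probability at least $0.99$. Q.E.D.

Suppose from now on that the data satisfy (b) and (c). Fix $j$, and write $Y=(Y',Y'')$, where $Y'$ holds the first $j$ coordinates. Divide the coordinates of $Y''$ into $L$ blocks, possibly empty, of size at most $\lceil d/L\rceil$.

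**Def:** A **run** starts from a list of $N$ independent copies of $Y$ and has $L$ rounds. In round $l$, form the histogram of the current list in the coordinates of block $l$, with one bin for each lattice value. Within each bin, order the members at random and pair them off, dropping the last if their number is odd. The differences of the pairs form the next list.

Every coordinate that occurs is a multiple of $h$ of size at most $MwR^2\le2R^3$. Each histogram thus has at most $J=(5R^9)^{\lceil d/L\rceil}\lesssim1$ bins. Take $N=\lceil4LMJ/\beta\rceil\lesssim1$, and let
$$Z_l(\xi)=\frac{2^l}N\sum_ye^{i\xi^Ty},$$
where the sum is over the list after round $l$. That list has at most $N/2^l$ members, so $|Z_l|\le1$.

The final vectors vanish in their last $d-j$ coordinates. Hence, for $\alpha\in\mathbb R^j$ and $\omega\in\mathbb R^{d-j}$, the quantity
$$W_j(\alpha)=E^*Z_L(\alpha,\omega)$$
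does not depend on $\omega$. Write $\varphi(\alpha\mid y)$ for the characteristic function of $Y'$ on the slice $Y''=y$.

**Lemma 3:** $W_j$ is real, and
$$\sup_\omega|\varphi_Y(\alpha,\omega)|^M-\beta/4\ \le\ W_j(\alpha)\ \le\ E^*|\varphi(\alpha\mid Y'')|^M.$$

**Proof:** Fix $\xi=(\alpha,\omega)$. Consider a bin with $\nu$ members, and let $z$ be the sum of $e^{i\xi^Ty}$ over them. If $\nu\ge2$, the sum over the differences formed in this bin has expectation
$$\lfloor\nu/2\rfloor\,\frac{|z|^2-\nu}{\nu(\nu-1)}\ \ge\ \frac{|z|^2}{2\nu}-1.$$
If $\nu=1$ the sum is zero, and the same lower bound holds. Add over the occupied bins and use $\sum|z|^2/\nu\ge|\sum z|^2/\sum\nu$. We find that $E^*Z_{l+1}$ is real, and that
$$E^*Z_{l+1}\ge E^*|Z_l|^2-2^{l+1}J/N\ge|E^*Z_l|^2-2^{l+1}J/N.$$
Since $E^*Z_0=\varphi_Y(\xi)$, induction gives $E^*Z_l\ge|\varphi_Y(\xi)|^{2^l}-l2^lJ/N$ for $l\ge1$. This proves the first inequality.

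For the second, condition on $Y_1'',\dots,Y_N''$ and on all the pairings. The pairings never consult the first $j$ coordinates. Thus the $Y_i'$ remain independent, with characteristic functions $\varphi(\cdot\mid Y_i'')$. Each final vector is a signed sum of $M$ initial vectors, and no initial vector is used twice. The conditional expectation of $Z_L$ therefore has modulus at most
$$\frac MN\sum_{\text{final }y}\ \prod_{i\text{ used in }y}|\varphi(\alpha\mid Y_i'')|\ \le\ \frac1N\sum_{i=1}^N|\varphi(\alpha\mid Y_i'')|^M,$$
by the inequality of arithmetic and geometric means. Take expectations. Q.E.D.

The left side of Lemma 3 is marginal information. It is large if some projection whose coefficients begin with $\alpha$ shows a marked oscillation. The right side is conditional information, averaged over slices. We now show that it is seldom large.

By (4), the number of points of $h\mathbb Z^{d-j}$ of length at most $b$ is some $\Lambda\lesssim(\sqrt w/h)^{d-j}$. Let $\pi_y=P^*(Y''=y)$, and call the slice $y$ **heavy** if $\pi_y\ge\beta/(16\Lambda)$. By (b), the other slices have total probability at most $\beta/8$. Hence
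$$W_j\le\beta/8+G_j,\qquad\text{where}\quad G_j(\alpha)=\sum_{y\text{ heavy}}\pi_y|\varphi(\alpha\mid y)|^M. \tag{5}$$

Let $\kappa_y$ be the value of $\kappa$ for the law of $Y'$ on slice $y$. Then $\sum\pi_y^2\kappa_y=\kappa(Y)$, so
$$\sum_{y\text{ heavy}}\pi_y\kappa_y\le16\Lambda\kappa(Y)/\beta\lesssim(h/\sqrt w)^j.$$
For $|\alpha|\le2R$ we have $\sigma(\alpha)^M\ge1-Mh^2|\alpha|^2/24\ge1/2$. Applying Lemma 1 with $q=M$ on each heavy slice gives
$$\int_{|\alpha|\le2R}G_j\ \lesssim\ h^{-j}M^{-j/2}(h/\sqrt w)^j=(Mw)^{-j/2}\le(L/d)^{j/2}.$$
The grid has $(\sqrt d/\rho)^j$ points per unit volume, and the powers of $d$ cancel. Averaging over the origin $o$, we obtain
$$E\,\#\{\alpha\in\Gamma_j:G_j(\alpha)\ge\beta/8\}\ \lesssim\ (8/\beta)(\sqrt L/\rho)^j\ \lesssim\ 1. \tag{6}$$

We can now build the list one coordinate at a time. At stage $j$, make $\lceil R^3/\beta^2\rceil$ independent runs, and let $\hat W_j$ be the average of their values of $\operatorname{Re}Z_L$. Examine every point of $\Gamma_j$ that extends a point kept at stage $j-1$; at the first stage, examine all of $\Gamma_1$. Keep those with $\hat W_j\ge\beta/2$. Let $S$ be the set kept at stage $d$.

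By Hoeffding's inequality, $|\hat W_j-W_j|\le\beta/4$ on every $\Gamma_j$, except with probability $R^{O(d)}e^{-R^3/32}<0.01$. By (a) and Lemma 3, every initial segment of a strong point has $W_j\ge3\beta/4$, and so is kept. Conversely, a kept point has $W_j\ge\beta/4$, and hence $G_j\ge\beta/8$ by (5). By (6) and Markov's inequality, the number of such points over all stages is $\lesssim1$ with probability at least $0.99$. Each has $R^{O(1)}$ extensions, and testing one takes $\lesssim1$ steps. We have proved

**Theorem 1:** Let $f$ be $B$-regular and $R\ge d\ge4^L$, with $R$ larger than an absolute constant. The procedure above uses $R^{O(L2^L)}$ observations. With probability at least $0.95$, it stops within $(BLR^{1/L})^{O(d)}$ steps with a set $S$ containing every strong point.

## 3. Charting the Projections

Two tasks remain. We must pass from the grid to all frequencies, and from frequencies to frames. Suppose that the procedure has succeeded, and add the point $0$ to $S$.

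**Lemma 4:** If $|\xi|\le R$ and $\operatorname{dist}(\xi,S)>r$, then $|\varphi(\xi)|\le4\delta$.

**Proof:** Let $p$ be the Taylor polynomial of $\varphi$ at $\xi$ of degree $D-1$. By (2), $|p-\varphi|\le7r^D\le\delta$ on the closed ball of radius $r$ about $\xi$. Let $H$ be the maximum of $|p|$ on this ball, attained at $x$. Choose $c$ of modulus one with $cp(x)=H$.

Kellogg (1928) showed that a real polynomial of degree at most $D$, bounded by $H$ on a ball of radius $r$, has gradient of length at most $D^2H/r$ there. Every ball of radius $\rho$ contains a point of the shifted lattice. Our ball therefore contains a point $\zeta\in\Gamma_d$ within $2\rho$ of $x$. Since $\zeta\notin S$, it is not strong, and $|p(\zeta)|\le2\delta$. Kellogg's inequality for $\operatorname{Re}(cp)$ now gives
$$H\le2\delta+2\rho D^2H/r=2\delta+H/2.$$
Thus $|\varphi(\xi)|=|p(\xi)|\le4\delta$. Q.E.D.

Near $S$ we shall use polynomials. Let $\varphi_n$ be the empirical characteristic function of $n$ further observations. Let $P_{\xi_0}$ be its Taylor polynomial at $\xi_0$ of degree $D-1$.

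**Lemma 5:** For a suitable $n=R^{O(L)}$, with probability at least $0.98$,
$$|\varphi_n(\xi)-\varphi(\xi)|\le\delta\quad\text{and}\quad|P_{\xi_0}(\xi)-\varphi_n(\xi)|\le\delta$$
whenever $|\xi|\le R$ and $|\xi-\xi_0|\le6r$.

**Proof:** The sample average of $X^{\otimes D}$ has mean squared error, in the Euclidean norm, at most $E|X|^{2D}/n\le7d^D(2D)!/n$. For a suitable $n=R^{O(L)}$, its error is thus at most one with probability $0.99$. Since $D$ is even, (2) then bounds the sample average of $|u^TX|^D$ by $8D!$ for all unit $u$. The Taylor remainder is at most $8(6r)^D=8R^{-4}\le\delta$.

On the same event, $\varphi$ and $\varphi_n$ have Lipschitz constants at most $2D$. Hoeffding's inequality on a net of $R^{O(d)}$ points gives the first assertion. Q.E.D.

Now let $Q$ be an index of resolution $R_0\ge d$, where again we may take $R_0$ large. We first express $Q$ through $\varphi$. By (1), the vector $(U^TX,U^TX')$ leaves the cube $[-R_0,R_0]^{2k}$ with probability at most $8ke^{-R_0^2/2}$. Extend $\psi$ from this cube by reflection to a function of period $4R_0$ in each variable. This preserves its bound and Lipschitz constant. Its Fejér mean of order $R_0^4$ in each variable approximates it uniformly to within $O(R_0^{-2}\log R_0)$. Riemann sums give the coefficients to any required polynomial accuracy in $R_0^{O(1)}$ steps.

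We thus obtain a finite set $\mathcal T$ spanning $\mathbb R^k$, and coefficients $c_{st}$, such that
$$F(U)=\operatorname{Re}\sum_{s,t\in\mathcal T}c_{st}\,\varphi(Us)\varphi(Ut)\quad\text{satisfies}\quad|F(U)-Q(U)|\le\frac1{10R_0} \tag{7}$$
for every frame $U$. Let $R\ge R_0$ be a fixed power of $R_0$ that exceeds $|\mathcal T|$, $\max|t|$ and $\sum|c_{st}|$. Apply Theorem 1 and Lemmas 4 and 5 with this $R$.

By (4), the unit ball of $\mathbb R^v$ is covered by $(O(1)/\varepsilon)^v$ balls of radius $\varepsilon\le1$ with centers in $(\varepsilon/\sqrt v)\mathbb Z^v$. These centers can be listed coordinate by coordinate. For each $\zeta\in S$ and each $a=r,2r,4r,\dots$ up to $2R$, cover the ball of radius $a$ about $\zeta$ in this way by balls of radius $a/(8k)$. Let $\mathcal B$ be the collection of all these smaller balls. Then $|\mathcal B|\lesssim1$.

**Def:** A **chart** is specified by linearly independent $t_1,\dots,t_k\in\mathcal T$ and balls $K_1,\dots,K_k\in\mathcal B$. It consists of the $d\times k$ matrices $U$ with $Ut_i\in K_i$ for each $i$. Its center $U_0$ sends each $t_i$ to the center of $K_i$. For $t\in\mathcal T$, its polynomial is
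$$p_t(U)=\begin{cases}P_{U_0t}(Ut)&\text{if }\operatorname{dist}(U_0t,S)\le3r,\\[2pt]0&\text{otherwise.}\end{cases}$$

There are at most $(|\mathcal T||\mathcal B|)^k\lesssim1$ charts.

**Lemma 6:** Every frame $U_*$ lies in a chart such that $|p_t(U)-\varphi(Ut)|\le4\delta$ for all $t\in\mathcal T$ and all frames $U$ in the chart.

**Proof:** Let $g_t=\max\{r,\operatorname{dist}(U_*t,S)\}$. This is at most $R$, because $0\in S$. Choose $t_1,\dots,t_k\in\mathcal T$ to maximize $|\det(t_1/g_{t_1},\dots,t_k/g_{t_k})|$. By Cramer's rule, each $t\in\mathcal T$ satisfies
$$t/g_t=\sum_i\lambda_it_i/g_{t_i}\qquad\text{with }|\lambda_i|\le1.$$
Some allowed radius $a$ lies in $[g_{t_i},2g_{t_i})$. Hence some $K_i\in\mathcal B$ contains $U_*t_i$ and has diameter at most $g_{t_i}/(2k)$. Every matrix $U$ in the resulting chart, including $U_0$, then satisfies
$$|(U-U_*)t|\le g_t/2\qquad\text{for all }t\in\mathcal T.$$

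Suppose that $\operatorname{dist}(U_0t,S)\le3r$. Then $g_t\le3r+g_t/2$, so $|Ut-U_0t|\le g_t\le6r$, and Lemma 5 applies.

Otherwise $3r<\operatorname{dist}(U_0t,S)\le3g_t/2$, so $g_t>2r$ and $g_t=\operatorname{dist}(U_*t,S)$. It follows that $\operatorname{dist}(Ut,S)\ge g_t/2>r$, and Lemma 4 applies. Q.E.D.

On each chart we now maximize, over frames, the polynomial
$$\tilde F(U)=\operatorname{Re}\sum c_{st}\,p_s(U)p_t(U).$$
It has degree below $2D$, and its coefficients take $R^{O(L)}$ steps to compute.

Renegar (1992) showed that the solvability of $m$ real polynomial equations and inequalities of degree at most $q$ in $v$ variables can be decided in $(mq)^{O(v)}$ operations. The count of bit operations has an additional factor polynomial in the length of the coefficients. We ask whether the chart contains a frame that lies in a given ball of $\mathbb R^{kd}$ and has $\tilde F\ge\tau$. Here $m=O(1)$, $q=O(L)$ and $v=kd$, so each question takes $\lesssim1$ steps.

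Begin with a ball containing all frames. Discard the chart if $\tau=-2R$ is infeasible. Otherwise use bisection to find the largest feasible $\tau\in[-2R,2R]$, to within $R^{-2}$ from below. Next cover the ball by $2^{O(d)}$ balls of half its radius, and pass to a feasible one. After $O(\log R)$ repetitions the radius is below $R^{-5}$. Orthonormalize the center of the last ball to obtain a candidate frame. It is within $O(R^{-5})$ of a frame of the chart with $\tilde F\ge\tau$.

Let $U_*$ maximize $F$, and consider its chart from Lemma 6. On the frames of that chart, $|\tilde F-F|\le9R\delta=9R^{-2}$, and in particular $|\tilde F|\le2R$. By (2), $F$ has Lipschitz constant at most $14R^2$. The candidate from this chart therefore has $F\ge F(U_*)-O(R^{-2})$.

We need not know which chart this is. Score every candidate by (7) with $\varphi_n$ in place of $\varphi$, and return the best. By Lemma 5 each score is within $2R^{-2}$ of $F$. By (7), the frame returned falls short of the maximum of $Q$ by at most $1/(5R_0)+O(R^{-2})\le1/R_0$. Writing $R$ again for the resolution, we conclude

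**Theorem 2:** For each $k$ there are a constant $C$ and a randomized algorithm with the following property. Let $L\ge1$ be an integer and $R\ge d\ge\max(4^L,k)$. Let $f$ be a $B$-regular density on $\mathbb R^d$, and $Q$ an index of resolution $R$. The algorithm is given $R$, $L$ and $\psi$, and uses at most $R^{CL2^L}$ independent observations. With probability at least $0.9$, it stops within
$$\big(BL\,R^{1/L}\big)^{Cd}$$
steps and returns a frame $\hat U$ with
$$Q(\hat U)\ge\max_UQ(U)-1/R.$$

The algorithm does not need to know $B$. Two choices of $L$ show how sample size may be exchanged for time.

**Corollary:** Fix $a\ge1$ and $0<\eta\le1$. In Theorem 2, let $R=d^a$ and let $d$ be large.

(i) If $B=d^{o(1)}$, then $d^{O(1)}$ observations and $d^{\eta d}$ steps suffice.

(ii) For any $B$, $\exp(d^\eta)$ observations and $(B\log d)^{O(d)}$ steps suffice.

Here the constants may depend on $k$, $a$ and $\eta$.

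**Proof:** For (i), fix $L>2Ca/\eta$. For (ii), take $L=\lfloor(\eta/2)\log_2d\rfloor$. Then $R^{1/L}$ is bounded and $L2^L\log R=o(d^\eta)$. Q.E.D.

## 4. Some Examples

The $B$-regular densities are closed under mixing, rotation and padding with independent standard normal coordinates. Terrell's three clusters and his smoke ring are each a bounded vector plus normal noise. After rescaling by a constant they are regular, and they remain so when hidden in any dimension. The signal may also be very sharp. It may have features of width $1/R$ in $d/\log R$ directions at once while $B$ stays bounded.

Our next example shows that regularity does not make the problem easy for the usual methods. Say that a method **uses averages of tolerance $\tau$** if it learns about $f$ only by naming functions $g$ with $|g|\le1$ and being told $Eg(X)$ with an arbitrary error of at most $\tau$. This is the statistical query model, the usual idealization of gradient and moment methods. The argument is a standard one; compare Diakonikolas, Kane and Stewart (2017) and Bruna et al. (2021).

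**Prop 1:** Let $k=1$ and $R\ge d$, with $d$ large. Suppose that a method using averages of tolerance $R^{-d/9}$ maximizes every index of resolution $R$ of every $1$-regular density to within $1/R$, with probability at least $1/2$. Then it needs more than $R^{d/9}/4$ averages.

**Proof:** Let $\phi$ be the standard normal density. For a unit vector $u$, let $f_u(x)=\phi(x)(1+\sin Ru^Tx)$. This density is at most $2\phi$, and so is $1$-regular. For $\psi(y,y')=\sin Ry$ we have
$$Q(\theta)=\tfrac12\big(e^{-R^2|\theta-u|^2/2}-e^{-R^2|\theta+u|^2/2}\big).$$
A successful answer must therefore lie within $1/R$ of $u$.

By a volume argument there are $K=\lceil R^{d/3}\rceil$ unit vectors with $|u\pm u'|\ge\sqrt{2d\log R}/R$ for $u\ne u'$. The Gram matrix of the functions $\sin Ru^Tx$ in $L^2(\phi)$ has diagonal entries at most $1/2$, and other entries of size at most $R^{-d}/2$. Its norm is at most one. Hence
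$$\sum_u(E_{f_u}g-E_\phi g)^2\le1\qquad\text{whenever }|g|\le1,$$
and the reply $E_\phi g$ is permitted for all but $R^{2d/9}$ of the $u$.

Give that reply whenever it is permitted, and fix the method's random choices. After $R^{d/9}/4$ averages, at least three quarters of the $u$ have produced identical replies. The common answer is right for at most one of them. The mean probability of success is thus at most $1/4+1/K<1/2$. Q.E.D.

The last example shows that the dependence on $\int f^2$ in Theorem 2 is necessary, under a standard assumption. The **randomized exponential time hypothesis** asserts that, for some $c>0$, no randomized algorithm with bounded error decides 3-satisfiability on $v$ variables in time $2^{cv}$. Call $B=B(d)$ **regularly growing** if it is computable in polynomial time and, for large $d$, satisfies $2\le B(d)\le d$ and $B(d+1)\le B(d)^2$. Examples are $2$, $\log d$ and $\sqrt d$.

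**Prop 2:** Assume this hypothesis, and let $B$ be regularly growing. No algorithm using $B^{o(d)}$ bit operations maximizes every index of resolution $R=d^5$ of every $B$-regular density to within $1/R$ with probability $0.9$. This holds for $k=1$, whatever the sample size.

**Proof:** Lokshtanov, Marx and Saurabh (2018) showed that the hypothesis rules out time $2^{o(p\log p)}$ for deciding whether a graph on a $p\times p$ array of vertices has a clique with one vertex in each row. Their reduction is deterministic, so it applies to randomized algorithms. Delete the edges within rows and number the vertices $1,\dots,p^2$. The question is now whether the graph has a clique of size $p$.

For large $p$, let $d$ be least with $B(d)^d\ge p^{15p}$. Then $p<d=O(p\log p)$ and $B(d)^d\le p^{60p}$. Put $\varepsilon=p^{-10}$ and
$$X=e_I+(\varepsilon G',G'').$$
Here $e_I$ is a coordinate vector with $I$ uniform on $\{1,\dots,p\}$. The vectors $G'$ and $G''$ are standard normal in dimensions $p+1$ and $d-p-1$, and all three are independent.

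Split $u=(u',u'')$ in the same way. Then
$$Ee^{u^TX}\le\exp\big(|u'|+\varepsilon^2|u'|^2/2+|u''|^2/2\big)\le2e^{|u|^2/2}.$$
Also $\int f^2\le\sup f\le\varepsilon^{-(p+1)}\le B^d$. Thus $f$ is $B$-regular, and observations can be simulated in polynomial time.

Let $\chi(s)=\max(0,1-2|s|)$ and
$$\psi(y,y')=\sum\chi(p^3y-v)\,\chi(p^3y'-v'),$$
where the sum is over ordered pairs of adjacent vertices. At most one term is nonzero at any point, so this defines an index of resolution $d^5$. For a unit vector $\theta$, put $\mu_v=E\chi(p^3\theta^TX-v)$. Then $\sum_v\mu_v\le1$, and $Q(\theta)$ is the sum of $\mu_v\mu_{v'}$ over the same pairs.

By the theorem of Motzkin and Straus (1965), this sum is at most $1-1/m$, where $m$ is the size of the largest clique. If there is no clique of size $p$, then $Q\le1-1/p-1/p^2$ everywhere.

If $v_1,\dots,v_p$ form a clique, take $\theta_i=v_i/p^3$ for $i\le p$. Choose $\theta_{p+1}$ to make $|\theta|=1$, with the other coordinates zero. Then $Q(\theta)\ge1-1/p-4p^3\varepsilon$, and a successful answer has $Q\ge1-1/p-1/(2p^2)$.

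Estimating $Q$ at the answer from polynomially many simulated observations distinguishes the two cases. Time $B^{o(d)}$ would therefore decide the clique problem in time $2^{o(p\log p)}$. Q.E.D.

Under this hypothesis, then, the worst-case cost of projection pursuit at resolution $d^5$ is $B^{\Theta(d)}$ for regularly growing $B\ge\log d$. That is, it is a power of the bound on $\int f^2$, the Friedman–Tukey index of the whole density. For constant $B\ge2$ our bounds leave a gap between $2^{\Omega(d)}$ and $(\log d)^{O(d)}$. We also do not know whether the latter time can be reached with a sample of polynomial size.

## 5. Acknowledgments

The aim of replacing the search by a histogram, and the contrast between marginal and conditional information, are Terrell's (1985). Pairing within bins, one block of coordinates at a time, is due to Blum, Kalai and Wasserman (2003). Manufacturing observations by addition is due to Lyubashevsky (2005). The search by initial segments follows Goldreich and Levin (1989) and Kushilevitz and Mansour (1993).

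The closest precedents for Theorem 1 are Feldman et al. (2009) and Kopparty and Saraf (2010), who find large Fourier coefficients of Boolean functions from uniformly distributed examples. Bobkov and Chistyakov (2014) use sharp Fourier inequalities to bound the density of a sum, in the spirit of Lemma 1. The balls of Section 3 are a form of Whitney's decomposition.

## 6. Bibliography

Beckner, W. (1975), "Inequalities in Fourier Analysis". *Annals of Mathematics* 102, 159–182.

Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V., and Müller, K.-R. (2006), "In Search of Non-Gaussian Components of a High-Dimensional Distribution". *Journal of Machine Learning Research* 7, 247–282.

Blum, A., Kalai, A., and Wasserman, H. (2003), "Noise-Tolerant Learning, the Parity Problem, and the Statistical Query Model". *Journal of the ACM* 50, 506–519.

Bobkov, S. G., and Chistyakov, G. P. (2014), "Bounds on the Maximum of the Density for Sums of Independent Random Variables". *Journal of Mathematical Sciences* 199, 100–106.

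Bruna, J., Regev, O., Song, M. J., and Tang, Y. (2021), "Continuous LWE". *Proceedings of STOC*.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2017), "Statistical Query Lower Bounds for Robust Estimation of High-Dimensional Gaussians and Gaussian Mixtures". *Proceedings of FOCS*.

Feldman, V., Gopalan, P., Khot, S., and Ponnuswami, A. K. (2009), "On Agnostic Learning of Parities, Monomials, and Halfspaces". *SIAM Journal on Computing* 39, 606–645.

Friedman, J. H., and Tukey, J. W. (1974), "A Projection Pursuit Algorithm for Exploratory Data Analysis". *IEEE Transactions on Computers* C-23, 881–890.

Goldreich, O., and Levin, L. A. (1989), "A Hard-Core Predicate for All One-Way Functions". *Proceedings of STOC*.

Goyal, N., and Shetty, A. (2019), "Non-Gaussian Component Analysis Using Entropy Methods". *Proceedings of STOC*.

Gupte, A., Vafa, N., and Vaikuntanathan, V. (2022), "Continuous LWE Is as Hard as LWE & Applications to Learning Gaussian Mixtures". *Proceedings of FOCS*.

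Hofmeyr, D. P. (2026), "Efficient Estimation of High Information Projections Using Nearest Neighbours". arXiv:2608.25887.

Huber, P. J. (1985), "Projection Pursuit". *Annals of Statistics* 13, 435–475.

Hui, G., and Lindsay, B. G. (2010), "Projection Pursuit via White Noise Matrices". *Sankhyā B* 72, 123–153.

Kellogg, O. D. (1928), "On Bounded Polynomials in Several Variables". *Mathematische Zeitschrift* 27, 55–64.

Kirchner, P., and Fouque, P.-A. (2015), "An Improved BKW Algorithm for LWE with Applications to Cryptography and Lattices". *Proceedings of CRYPTO*.

Kopparty, S., and Saraf, S. (2010), "Local List-Decoding and Testing of Random Linear Codes from High Error". *Proceedings of STOC*.

Kruskal, J. B. (1969), "Toward a Practical Method Which Helps Uncover the Structure of a Set of Multivariate Observations by Finding the Linear Transformation Which Optimizes a New Index of Condensation". In *Statistical Computation*, Academic Press, New York.

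Kushilevitz, E., and Mansour, Y. (1993), "Learning Decision Trees Using the Fourier Spectrum". *SIAM Journal on Computing* 22, 1331–1348.

Lokshtanov, D., Marx, D., and Saurabh, S. (2018), "Slightly Superexponential Parameterized Problems". *SIAM Journal on Computing* 47, 675–702.

Lyubashevsky, V. (2005), "The Parity Problem in the Presence of Noise, Decoding Random Linear Codes, and the Subset Sum Problem". *Proceedings of APPROX-RANDOM*.

Motzkin, T. S., and Straus, E. G. (1965), "Maxima for Graphs and a New Proof of a Theorem of Turán". *Canadian Journal of Mathematics* 17, 533–540.

Renegar, J. (1992), "On the Computational Complexity and Geometry of the First-Order Theory of the Reals, Part I". *Journal of Symbolic Computation* 13, 255–299.

Tan, Y. S., and Vershynin, R. (2018), "Polynomial Time and Sample Complexity for Non-Gaussian Component Analysis: Spectral Methods". *Proceedings of COLT*.

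Terrell, G. R. (1985), "Projection Pursuit via Multivariate Histograms". *Rice University Technical Report* 85-7.

Zadik, I., Song, M. J., Wein, A. S., and Bruna, J. (2022), "Lattice-Based Methods Surpass Sum-of-Squares in Clustering". *Proceedings of COLT*.
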